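# A short proof of the error estimates for Runge–Kutta discretizations of optimal control problems with index 1 DAEs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Martens' error estimates of order two and three for Runge–Kutta discretizations of optimal control problems with semi-explicit index 1 differential–algebraic equations (DAEs). The assumptions are unchanged: smoothness, coercivity, positive weights, and the order conditions for optimal control. We regard the stage values as step functions. The discrete necessary conditions are then the continuous ones with a perturbed integration operator, so stability and local optimality are inherited from the continuous problem. A single stability inequality, applied first to the stage error and then to its mean over each step, gives the full order.

**Keywords** Optimal control · Differential–algebraic equation · Runge–Kutta schemes · Error estimates · Integral operators

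**Mathematics Subject Classification** 49K15 · 49M25 · 34A09 · 65L06

## 1 Introduction

A direct method replaces an optimal control problem by a finite-dimensional program. To justify it, one has to show that this program has a local minimizer near the continuous one and to estimate the distance between the two. For Runge–Kutta schemes this does not follow from the theory of initial value problems, because the optimality system is a boundary value problem whose adjoint part is integrated with different coefficients.

For ordinary differential equations, Schwartz and Polak [12] studied consistency of Runge–Kutta approximations, and Dontchev et al. [5] obtained second order estimates under control constraints. Hager [8] used a transformed adjoint system to prove estimates up to order four. Bonnans and Laurent-Varin [3] and Sanz-Serna [11] explain the additional order conditions through symplectic partitioned methods. Flaig [6] verifies these conditions for implicit schemes, and Xie and Gang [13] examine the order of the stage controls.

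For DAEs of index 1, Martens [10] proved estimates of order two and three for the problem

$$\text{Minimize}\quad \varphi(x(1)) \tag{OCP}$$

$$\text{subject to}\quad \dot x=f(x,y,u),\quad 0=g(x,y,u)\quad\text{a.e. in }[0,1],\qquad x(0)=x^0. \tag{1}$$

Here $x\in W^{n_x}_{1,\infty}$, $y\in L_\infty^{n_y}$, $u\in L_\infty^{n_u}$, and $f$, $g$, $\varphi$ take values in $\mathbb R^{n_x}$, $\mathbb R^{n_y}$, $\mathbb R$. Let $h=1/N$, $t_i=ih$, $x_i'=(x_{i+1}-x_i)/h$, and let $a_{jk},b_j$ be the coefficients of an $s$-stage scheme. The discretization in [10] handles $y$ in the same way as the control:

$$\text{Minimize}\quad\varphi(x_N) \tag{DOCP}$$

$$\text{subject to}\quad x_i'=\sum_j b_jf(z_i^j,y_i^j,u_i^j),\qquad x_0=x^0, \tag{2}$$

$$z_i^j=x_i+h\sum_k a_{jk}f(z_i^k,y_i^k,u_i^k), \tag{3}$$

$$0=g(z_i^j,y_i^j,u_i^j) \tag{4}$$

for $i=0,\dots,N-1$ and $j=1,\dots,s$.

The proof in [10] follows the pattern of [5, 8]. It eliminates the stages through two nested implicit functions, expands the resulting one-step map in elementary differentials, and applies an abstract convergence theorem. Stability of a discrete linear-quadratic problem and local optimality are taken from [5, Lemmas 6.1 and 7.2]. One could also eliminate $y$ and appeal to [8], but this would only move the work elsewhere.

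We prove the same theorem without any of these steps. The argument rests on three observations.

1. If stage $j$ occupies an interval of length $hb_j$, the scheme replaces the integration operator $J$ by an operator $J_h$ that is $O(h)$-close to it. The adjoint scheme is the $L_2$-adjoint of $J_h$. Hence only the *continuous* linearized system has to be analyzed.
2. For a scheme of order $\kappa\in\{2,3\}$ with positive weights, samples of the exact solution leave a residual $O(h^{\kappa-1})$ whose mean over each step is $O(h^\kappa)$. This needs only Taylor's formula in $t$.
3. Taking means commutes with the linearized system up to $O(h)$. Hence the mean error is $O(h^\kappa)$, and this controls the error at the grid points.

Apart from the minimum principle, which supplies the multipliers named in the theorem, we use only textbook analysis.

Several ingredients have precedents. Schwartz and Polak [12] represent stage controls by such step functions. The duality between the two schemes is known from [8, 11]. Stability by operator perturbation is classical for integral equations of the second kind [2]. Working with stage residuals along the exact solution is the approach of Albrecht [1], applied to partitioned methods in [9]. Our contribution is to combine these ideas with the averaging argument into a complete proof.

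Section 2 recalls the necessary conditions and Sect. 3 states the theorem. Section 4 rewrites the discrete system as an operator equation, and Sect. 5 contains the proof. Section 6 gives an explicit example and Sect. 7 concludes.

**Notation** We write $|\cdot|$ for the Euclidean norm, $\mathfrak B_r(v)$ for an open ball, and $L_p^n$, $W^n_{k,p}$ for the Lebesgue and Sobolev spaces on $[0,1]$, often omitting $n$. The $L_p$-norm is $\|\cdot\|_p$ and the $L_2$ inner product is $\langle\cdot,\cdot\rangle$. For grid functions, and for continuous functions evaluated at the points $t_i$, we set

$$\|v\|_{\infty,h}:=\max_{0\le i\le N}|v_i|,\qquad \|v\|_{1,\infty,h}:=\|v\|_{\infty,h}+\max_{0\le i<N}|v_i'|.$$

Sums over $j,k$ run from $1$ to $s$. The generic constant $\Gamma$ and the constants in $O(\cdot)$ depend only on the problem, its solution, and the scheme. The argument $[t]$ denotes evaluation along the continuous solution and its multipliers.

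## 2 Necessary conditions

We group the variables as

$$w=(x,y,u),\qquad X=(x,\lambda),\qquad Y=(y,u,\mu),\qquad W=(X,Y)$$

and define the Hamilton function $\mathcal H(W):=\lambda^\top f(w)+\mu^\top g(w)$. Let $\hat w=(\hat x,\hat y,\hat u)$ be a local solution of (OCP) satisfying the smoothness and index 1 assumptions of Sect. 3. By the local minimum principle [7, Theorem 3.4.3], there are $\hat\lambda\in W^{n_x}_{1,\infty}$ and $\hat\mu\in L^{n_y}_\infty$ such that, almost everywhere,

$$\dot{\hat\lambda}(t)=-\nabla_x\mathcal H[t],\qquad \hat\lambda(1)=\nabla\varphi(\hat x(1)),\qquad \nabla_y\mathcal H[t]=0,\qquad\nabla_u\mathcal H[t]=0. \tag{5}$$

For the discrete problem put $W_i^j:=(z_i^j,\nu_i^j,y_i^j,u_i^j,\mu_i^j)$ and $\tilde a_{jk}:=b_k-b_ka_{kj}/b_j$. As in [10], multipliers associated with a feasible point of (DOCP) are vectors $\lambda_i,\nu_i^j,\mu_i^j$ satisfying the transformed Karush–Kuhn–Tucker conditions

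$$\lambda_i'=-\sum_jb_j\nabla_x\mathcal H(W_i^j),\qquad\lambda_N=\nabla\varphi(x_N), \tag{6}$$

$$\nu_i^j=\lambda_i-h\sum_k\tilde a_{jk}\nabla_x\mathcal H(W_i^k), \tag{7}$$

$$\nabla_y\mathcal H(W_i^j)=0,\qquad\nabla_u\mathcal H(W_i^j)=0. \tag{8}$$

With $F:=(f,-\nabla_x\mathcal H)$ and $G:=(\nabla_y\mathcal H,\nabla_u\mathcal H,g)$, Eqs. (4) and (8) read $G(W_i^j)=0$. The continuous solution $\hat W=(\hat X,\hat Y)$ satisfies

$$\dot{\hat X}=F(\hat W),\qquad 0=G(\hat W). \tag{9}$$

## 3 Assumptions and main theorem

Fix $\kappa\in\{2,3\}$. The assumptions are those of [10].

(*Smoothness*) There is a local solution $\hat w\in W^{n_x}_{\kappa,\infty}\times W^{n_y}_{\kappa-1,\infty}\times W^{n_u}_{\kappa-1,\infty}$ of (OCP). For some $\rho>0$, the functions $f,g$ have Lipschitz continuous derivatives up to order $\kappa$ on an open set containing all balls $\mathfrak B_\rho(\hat w(t))$, $t\in[0,1]$. The same holds for $\varphi$ on $\mathfrak B_\rho(\hat x(1))$.

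(*Index 1*) For every $t\in[0,1]$, the matrix $g_y'[t]$ is invertible.

(*Coercivity*) There is $\gamma>0$ such that

$$\tfrac12\Big(x(1)^\top\nabla^2\varphi[1]\,x(1)+\langle w,\nabla^2_{ww}\mathcal H[\cdot]w\rangle\Big)\ge\gamma\|u\|_2^2$$

whenever $w=(x,y,u)\in W_{1,2}\times L_2\times L_2$ satisfies $\dot x=f'[\cdot]w$, $g'[\cdot]w=0$, and $x(0)=0$.

Table 1 lists the order conditions of [8] in terms of $c_j:=\sum_ka_{jk}$ and $d_j:=\sum_kb_ka_{kj}$.

**Table 1** Order conditions for optimal control

| Order | Conditions |
|---|---|
| 1 | $\sum_j b_j=1$ |
| 2 | $\sum_j d_j=\frac12$ |
| 3 | $\sum_j c_jd_j=\frac16,\quad\sum_j b_jc_j^2=\frac13,\quad\sum_j d_j^2/b_j=\frac13$ |

**Theorem 1** *Let $\kappa\in\{2,3\}$. Assume smoothness, the index 1 condition, coercivity, $b_j>0$ for all $j$, and the conditions of Table 1 up to order $\kappa$. Then, for all sufficiently small $h$, (DOCP) has a strict local solution $(\hat x_h,\hat z_h,\hat y_h,\hat u_h)$ with multipliers $(\hat\lambda_h,\hat\nu_h,\hat\mu_h)$ such that*

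$$\begin{aligned}&\|\hat x-\hat x_h\|_{1,\infty,h}+\|\hat y-y(\hat x_h,\hat\lambda_h)\|_{\infty,h}+\|\hat u-u(\hat x_h,\hat\lambda_h)\|_{\infty,h}\\&\qquad+\|\hat\lambda-\hat\lambda_h\|_{1,\infty,h}+\|\hat\mu-\mu(\hat x_h,\hat\lambda_h)\|_{\infty,h}\le\Gamma h^\kappa.\end{aligned} \tag{10}$$

*At the grid point $t_i$, the value of $(y,u,\mu)(\hat x_h,\hat\lambda_h)$ is the unique solution $Y$ near $\hat Y(t_i)$ of $G(\hat x_{h,i},\hat\lambda_{h,i},Y)=0$. Moreover, the stage values satisfy*

$$|\hat W_{h,i}^j-\hat W(t_i+c_jh)|\le\Gamma h^{\kappa-1}\qquad\text{whenever }t_i+c_jh\in[0,1]. \tag{11}$$

Existence and (10) constitute [10, Theorem 1]. Strictness and (11) are by-products of our proof. For stage estimates in the case of ordinary differential equations, compare [13].

The hypotheses of Theorem 1 are in force from now on. Since $\hat w$ and $\hat\lambda$ are Lipschitz continuous, so is $\hat\mu=-g_y'[\cdot]^{-\top}f_y'[\cdot]^\top\hat\lambda$. Thus $\hat W$ is Lipschitz continuous and (9) holds everywhere. Near the trajectory, $F$ and $G$ have Lipschitz continuous derivatives up to order $\kappa-1$.

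## 4 Abstract setting

Divide each step $[t_i,t_{i+1})$ into consecutive cells of lengths $hb_1,\dots,hb_s$. This is possible because the weights are positive and sum to one. Let $S_h$ be the finite-dimensional space of functions that are constant on every cell. We identify stage values $(v_i^j)$ with the function $v\in S_h$ that equals $v_i^j$ on cell $j$ of step $i$. Then

$$\int_{t_i}^{t_{i+1}}v\,dt=h\sum_jb_jv_i^j.$$

Let $\Pi_h$ be the operator that replaces an integrable function on each step by its mean over that step. It has norm one in $L_2$ and in $L_\infty$.

Define $(Jv)(t):=\int_0^tv$ and $(J^*v)(t):=\int_t^1v$. Their counterparts on $S_h$ are

$$(J_hv)_i^j:=\int_0^{t_i}v+h\sum_ka_{jk}v_i^k,$$

$$(J_h^*v)_i^j:=\int_{t_i}^1v-h\sum_k\tilde a_{jk}v_i^k=\int_{t_{i+1}}^1v+h\sum_k\frac{b_ka_{kj}}{b_j}v_i^k.$$

Exchanging the order of summation gives

$$\langle q,J_hv\rangle=\langle J_h^*q,v\rangle\qquad(q,v\in S_h). \tag{12}$$

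On step $i$, both $|J_hv-Jv|$ and $|J_h^*v-J^*v|$ are at most $\Gamma\int_{t_i}^{t_{i+1}}|v|=\Gamma h\,\Pi_h|v|$. Therefore

$$\|(J_h-J)v\|_p+\|(J_h^*-J^*)v\|_p\le\Gamma h\|v\|_p\qquad(v\in S_h,\ p\in\{2,\infty\}). \tag{13}$$

For $W=(x,\lambda,y,u,\mu)\in S_h$ in a small, fixed $L_\infty$-neighborhood of $\hat W$, set

$$\mathcal T_h(W):=\begin{pmatrix}x-x^0-J_hf(w)\\ \lambda-\nabla\varphi\big(x^0+\int_0^1f(w)\big)-J_h^*\nabla_x\mathcal H(W)\\ G(W)\end{pmatrix}\in S_h. \tag{14}$$

By the definitions of $J_h$ and $J_h^*$, every zero $W$ of $\mathcal T_h$ gives a solution of (2)–(4), (6)–(8). Its first two components are the stages $z_i^j,\nu_i^j$, and the grid values are

$$x_i:=x^0+\int_0^{t_i}f(w),\qquad\lambda_i:=\nabla\varphi(x_N)+\int_{t_i}^1\nabla_x\mathcal H(W). \tag{15}$$

With $J,J^*$ in place of $J_h,J_h^*$, the equation $\mathcal T_h(W)=0$ becomes the continuous system (1), (5). Its linearization at $\hat W$ is the bounded operator $\mathcal L$ on $L_\infty$ given, for $V=(x,\lambda,y,u,\mu)$ and $w=(x,y,u)$, by

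$$\mathcal LV:=\begin{pmatrix}x-Jf'[\cdot]w\\ \lambda-\nabla^2\varphi[1]\,\xi(w)-J^*q_x\\ (q_y,\ q_u,\ g'[\cdot]w)\end{pmatrix}, \tag{16}$$

where

$$\xi(w):=\int_0^1f'[t]w(t)\,dt,\qquad q=(q_x,q_y,q_u):=\nabla^2_{ww}\mathcal H[\cdot]w+f'[\cdot]^\top\lambda+g'[\cdot]^\top\mu.$$

The last row of (16) is $G'[\cdot]V$.

We need two properties of $\mathcal L$. First, $\mathcal T_h'(W)V$ is given by (16) with $J_h,J_h^*$ and with the coefficients evaluated at $W$ and $x^0+\int_0^1f(w)$. Using (13) and then the Lipschitz continuity of the coefficients, we obtain

$$\|\mathcal T_h'(W)V-\mathcal LV\|_\infty\le\Gamma\big(h+\|W-\hat W\|_\infty\big)\|V\|_\infty\qquad(V\in S_h). \tag{17}$$

Second, consider the estimate

$$\|K\Pi_hv-\Pi_hKv\|_\infty\le\Gamma h\|v\|_\infty\qquad(v\in L_\infty). \tag{18}$$

It holds if $K$ is multiplication by a fixed Lipschitz continuous matrix function, since such a function varies by $O(h)$ on a step. It holds for $K=J$ and $K=J^*$, since on step $i$ both $K\Pi_hv$ and $\Pi_hKv$ lie within $h\|v\|_\infty$ of $(Kv)(t_i)$. It is preserved under sums and products of bounded operators. As $\int_0^1=J+J^*$, the estimate (18) holds for $K=\mathcal L$.

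## 5 Proof of the main theorem

The first two lemmas concern only the continuous problem. For $w=(x,y,u)\in L_2$ put

$$\mathcal Q(w):=\xi(w)^\top\nabla^2\varphi[1]\,\xi(w)+\langle w,\nabla^2_{ww}\mathcal H[\cdot]w\rangle,\qquad\mathcal Dw:=\big(x-Jf'[\cdot]w,\ g'[\cdot]w\big).$$

We begin by writing coercivity in the penalty form familiar from augmented Lagrangians.

**Lemma 1** *There are $\alpha,\beta>0$ such that*

$$\mathcal Q(w)\ge\alpha\|w\|_2^2-\beta\|\mathcal Dw\|_2^2\qquad\text{for all }w\in L_2. \tag{19}$$

*Proof* Given $u$ and $p=(p_1,p_2)$ in $L_2$, consider the equation $\mathcal D(x,y,u)=p$. By the index 1 condition, its second component can be solved for $y$. The first then becomes a linear initial value problem for $x-p_1$ with bounded coefficients. So there is a unique solution $(x,y)$, and Gronwall's inequality gives $\|(x,y,u)\|_2\le\Gamma(\|u\|_2+\|p\|_2)$.

Now let $w\in L_2$. Let $w_1$ be the solution with zero control and $p=\mathcal Dw$, and put $w_0:=w-w_1$. Then $\|w_1\|_2\le\Gamma\|\mathcal Dw\|_2$ and $\mathcal Dw_0=0$. The coercivity assumption applies to $w_0$, whose control is $u$ and whose state at $t=1$ is $\xi(w_0)$. Thus $\mathcal Q(w_0)\ge2\gamma\|u\|_2^2\ge4\alpha\|w_0\|_2^2$ for some $\alpha>0$ independent of $w$. Since $\mathcal Q$ is a bounded quadratic form, Young's inequality yields

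$$\mathcal Q(w)\ge2\alpha\|w_0\|_2^2-\Gamma\|w_1\|_2^2\ge\alpha\|w\|_2^2-(\Gamma+2\alpha)\|w_1\|_2^2.\qquad\square$$

**Lemma 2** *The matrix $G_Y'[t]$ is invertible for every $t\in[0,1]$, and $\mathcal L$ is an isomorphism of $L_\infty$. In particular,*

$$\|V\|_\infty\le\Gamma\|\mathcal LV\|_\infty\qquad\text{for all }V\in L_\infty. \tag{20}$$

*Proof* Fix $t$ and write

$$G_Y'[t]=\begin{pmatrix}R&C^\top\\C&0\end{pmatrix},\qquad R:=\nabla^2_{(y,u)(y,u)}\mathcal H[t],\qquad C:=(g_y'[t],g_u'[t]).$$

Let $(v,m)$ lie in its kernel. Then $Cv=0$ and $v^\top Rv=-v^\top C^\top m=0$. We use the usual needle variation (cf. [4, Lemma 2]). Let $w_\varepsilon$ equal $\varepsilon^{-1/2}(0,v)$ on a subinterval of $[0,1]$ of length $\varepsilon$ containing $t$, and zero elsewhere. Then $\|w_\varepsilon\|_2=|v|$ and $\|w_\varepsilon\|_1\to0$ as $\varepsilon\to0$. By continuity of the coefficients, $\|\mathcal Dw_\varepsilon\|_2\to0$ and $\mathcal Q(w_\varepsilon)\to v^\top Rv=0$. Hence (19) gives $v=0$. Then $g_y'[t]^\top m=0$, so $m=0$.

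It follows that $G_Y'[\cdot]^{-1}$ is continuous, so $(X,Y)\mapsto(X,G_X'[\cdot]X+G_Y'[\cdot]Y)$ is an isomorphism of $L_\infty$. It differs from $\mathcal L$ by a compact operator, because $J$ and $J^*$ are compact by the Arzelà–Ascoli theorem. By the Fredholm alternative, it remains to show that $\mathcal L$ is injective.

Let $\mathcal LV=0$, in the notation of (16). Then $\mathcal Dw=0$, $q_y=0$, and $q_u=0$. Therefore

$$\begin{aligned}\langle w,\nabla^2_{ww}\mathcal H[\cdot]w\rangle+\langle\lambda,f'[\cdot]w\rangle&=\langle q,w\rangle=\langle q_x,x\rangle=\langle J^*q_x,f'[\cdot]w\rangle\\&=\langle\lambda,f'[\cdot]w\rangle-\xi(w)^\top\nabla^2\varphi[1]\,\xi(w).\end{aligned}$$

This says that $\mathcal Q(w)=0$, and (19) gives $w=0$. Now $q_y=0$ yields $\mu=-g_y'[\cdot]^{-\top}f_y'[\cdot]^\top\lambda$. Hence $\lambda=J^*q_x$ is a homogeneous linear differential equation for $\lambda$ with $\lambda(1)=0$. Thus $\lambda=0$ and $\mu=0$. $\square$

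Since $G_Y'[\cdot]^{-1}$ is bounded and $G'$ is Lipschitz continuous, the implicit function theorem applies uniformly in $t$. For $X$ near $\hat X(t)$, the equation $G(X,Y)=0$ has a unique solution $Y=Y_t(X)$ near $\hat Y(t)$. The maps $Y_t$ and their derivatives up to order $\kappa-1$ are Lipschitz continuous. The radii of the neighborhoods and the Lipschitz constants do not depend on $t$.

By (9) and continuity, at times close to $t$ we have $\hat Y=Y_t(\hat X)$, so $\hat X$ solves $\dot X=F(X,Y_t(X))$. The right-hand side has $\kappa-1$ Lipschitz continuous derivatives, whence $\hat X\in W_{\kappa+1,\infty}$. Solving this equation near $t=0$ and $t=1$, we continue $\hat W$ slightly beyond $[0,1]$, preserving (9) and this regularity. For small $h$ we may therefore define $\bar W\in S_h$ by

$$\bar W_i^j:=\hat W(t_i+c_jh),$$

even if some $c_j$ lie outside $[0,1]$. Lipschitz continuity gives $\|\bar W-\hat W\|_\infty\le\Gamma h$.

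**Lemma 3** *For sufficiently small $h$,*

$$\|\Pi_h(F(\bar W)-F(\hat W))\|_\infty\le\Gamma h^\kappa, \tag{21}$$

$$\|\mathcal T_h(\bar W)\|_\infty\le\Gamma h^{\kappa-1},\qquad\|\Pi_h\mathcal T_h(\bar W)\|_\infty\le\Gamma h^\kappa. \tag{22}$$

*Proof* Since $\sum_jb_jc_j=\sum_jd_j$, Table 1 shows that the quadrature rule with nodes $c_j$ and weights $b_j$ is exact on $[0,1]$ for polynomials of degree less than $\kappa$. As $F(\hat W)=\dot{\hat X}\in W_{\kappa,\infty}$, this proves (21).

The last component of $\mathcal T_h(\bar W)$ vanishes by (9). In the first two, (21) allows us to replace $\bar W$ by $\hat W$ in the integrals over $[0,t_i]$, $[t_i,1]$, and $[0,1]$, at a cost of $O(h^\kappa)$. Up to this error, their values on cell $j$ of step $i$ are

$$r_j:=v(t_i+c_jh)-v(t_i)-h\sum_km_{jk}\dot v(t_i+c_kh),$$

with $(v,m_{jk})=(\hat x,a_{jk})$ and $(v,m_{jk})=(\hat\lambda,\tilde a_{jk})$, respectively. We must show that $r_j=O(h^{\kappa-1})$ and $\sum_jb_jr_j=O(h^\kappa)$. Taylor's formula gives

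$$r_j=h\Big(c_j-\sum_km_{jk}\Big)\dot v(t_i)+h^2\Big(\frac{c_j^2}2-\sum_km_{jk}c_k\Big)\ddot v(t_i)+O(h^3). \tag{23}$$

The first bracket is zero for $m=a$. For $m=\tilde a$ it equals $e_j:=c_j-1+d_j/b_j$, and $\sum_jb_je_j=\frac12-1+\frac12=0$. This settles the case $\kappa=2$.

For $\kappa=3$, Table 1 gives

$$\sum_jb_je_j^2=\sum_j\Big(b_jc_j^2+b_j+\frac{d_j^2}{b_j}-2b_jc_j-2d_j+2c_jd_j\Big)=\tfrac13+1+\tfrac13-1-1+\tfrac13=0.$$

As the weights are positive, all $e_j$ vanish, so $r_j=O(h^2)$. Furthermore,

$$\sum_{j,k}b_ja_{jk}c_k=\sum_kd_kc_k=\tfrac16,\qquad\sum_{j,k}b_j\tilde a_{jk}c_k=\sum_kb_k(1-c_k)c_k=\tfrac16.$$

Both sums equal $\frac12\sum_jb_jc_j^2$. Hence the second bracket in (23) has weighted mean zero, and $\sum_jb_jr_j=O(h^3)$. $\square$

**Remark 1** The identity $e_j=0$ is Butcher's simplifying assumption $d_j=b_j(1-c_j)$. For a third order scheme it is known to imply the additional condition $\sum_jd_j^2/b_j=\frac13$ (cf. [6, Theorem 3.2] and [8, Proposition 6.1]). The sum of squares above gives the converse for positive weights.

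*Proof of Theorem 1*

**Step 1: Existence.** Let $A_h:=\mathcal T_h'(\bar W):S_h\to S_h$. By (20) and (17),

$$\|V\|_\infty\le\Gamma\|A_hV\|_\infty+\Gamma h\|V\|_\infty\qquad(V\in S_h).$$

Since $S_h$ is finite-dimensional, $A_h$ is invertible for small $h$, with $\|A_h^{-1}\|\le\Gamma$.

Consider $\Psi(W):=W-A_h^{-1}\mathcal T_h(W)$ on the closed ball of radius $r$ about $\bar W$ in $(S_h,\|\cdot\|_\infty)$. By (17), its derivative $A_h^{-1}(A_h-\mathcal T_h'(W))$ has norm at most $\Gamma(h+r)$. Fix $r>0$ so that this is at most $\frac12$ for all small $h$. By (22), $\|\Psi(\bar W)-\bar W\|_\infty\le\Gamma h^{\kappa-1}\le r/2$ for small $h$. Thus $\Psi$ is a contraction of the ball into itself. Its fixed point $\hat W_h=(\hat z_h,\hat\nu_h,\hat y_h,\hat u_h,\hat\mu_h)$ is a zero of $\mathcal T_h$, and $E:=\hat W_h-\bar W$ satisfies

$$\|E\|_\infty\le2\|\Psi(\bar W)-\bar W\|_\infty\le\Gamma h^{\kappa-1}. \tag{24}$$

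This proves (11). With $\hat X_h=(\hat x_h,\hat\lambda_h)$ defined by (15), we have a solution of (2)–(4), (6)–(8).

**Step 2: The mean error.** Since $\kappa\ge2$, the segment from $\bar W$ to $\hat W_h$ lies within $O(h)$ of $\hat W$. Integrating $\mathcal T_h'$ along it and using (17) and (24), we find that

$$0=\mathcal T_h(\hat W_h)=\mathcal T_h(\bar W)+\mathcal LE+O(h^\kappa)\qquad\text{in }L_\infty.$$

By the second estimate in (22), $\|\Pi_h\mathcal LE\|_\infty\le\Gamma h^\kappa$. Now (20), (18), and (24) give

$$\|\Pi_hE\|_\infty\le\Gamma\|\mathcal L\Pi_hE\|_\infty\le\Gamma\|\Pi_h\mathcal LE\|_\infty+\Gamma h\|E\|_\infty\le\Gamma h^\kappa. \tag{25}$$

**Step 3: The error at the grid points.** By (15) and (9), the difference quotient $(\hat X_h-\hat X)_i'$ is the value of $\Pi_h(F(\hat W_h)-F(\hat W))$ on step $i$. As in Step 2, $F(\hat W_h)-F(\bar W)=F'[\cdot]E+O(h^\kappa)$. Hence (21), (18), (24), and (25) yield

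$$\Pi_h(F(\hat W_h)-F(\hat W))=\Pi_h(F'[\cdot]E)+O(h^\kappa)=F'[\cdot]\Pi_hE+O(h^\kappa)=O(h^\kappa).$$

Summing forward from $\hat x_{h,0}=\hat x(0)$, we obtain $\|\hat x-\hat x_h\|_{1,\infty,h}\le\Gamma h^\kappa$. Consequently,

$$\hat\lambda_{h,N}-\hat\lambda(1)=\nabla\varphi(\hat x_{h,N})-\nabla\varphi(\hat x(1))=O(h^\kappa),$$

and summing backward gives $\|\hat\lambda-\hat\lambda_h\|_{1,\infty,h}\le\Gamma h^\kappa$. For small $h$, the values $Y_{t_i}(\hat X_{h,i})$ are therefore defined, and

$$|Y_{t_i}(\hat X_{h,i})-\hat Y(t_i)|=|Y_{t_i}(\hat X_{h,i})-Y_{t_i}(\hat X(t_i))|\le\Gamma h^\kappa,\qquad i=0,\dots,N.$$

This proves (10).

**Step 4: Local optimality.** Put $\hat w_h:=(\hat z_h,\hat y_h,\hat u_h)$. Take a feasible point of (DOCP) with stages $w=(z,y,u)\in S_h$ and final state $x_N$. Suppose that $\delta:=w-\hat w_h$ satisfies $\|\delta\|_\infty\le\varepsilon$ for a small $\varepsilon>0$. Set

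$$\theta:=h+\varepsilon,\qquad\Delta:=f(w)-f(\hat w_h),\qquad\zeta:=x_N-\hat x_{h,N}.$$

Feasibility of both points gives $z-\hat z_h=J_h\Delta$, $\zeta=\int_0^1\Delta$, and $g(w)=g(\hat w_h)=0$. Both $w$ and $\hat w_h$ lie within $\Gamma\theta$ of $\hat w$, so pointwise

$$|\Delta-f'[\cdot]\delta|+|g'[\cdot]\delta|\le\Gamma\theta|\delta|.$$

The first component of $\mathcal D\delta$ is $(J_h-J)\Delta+J(\Delta-f'[\cdot]\delta)$. With (13) we conclude that

$$\|\mathcal D\delta\|_2+|\zeta-\xi(\delta)|\le\Gamma\theta\|\delta\|_2. \tag{26}$$

Write $\mathcal H_h(\cdot):=\hat\nu_h^\top f(\cdot)+\hat\mu_h^\top g(\cdot)$. The last two components of $\mathcal T_h(\hat W_h)=0$ and (12) give

$$\begin{aligned}\int_0^1\big(\mathcal H_h(w)-\mathcal H_h(\hat w_h)\big)\,dt=\langle\hat\nu_h,\Delta\rangle&=\nabla\varphi(\hat x_{h,N})^\top\zeta+\langle\nabla_x\mathcal H(\hat W_h),J_h\Delta\rangle\\&=\nabla\varphi(\hat x_{h,N})^\top\zeta+\langle\nabla\mathcal H_h(\hat w_h),\delta\rangle.\end{aligned}$$

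The change in cost is therefore a sum of two Taylor remainders:

$$\begin{aligned}\varphi(x_N)-\varphi(\hat x_{h,N})={}&\big[\varphi(x_N)-\varphi(\hat x_{h,N})-\nabla\varphi(\hat x_{h,N})^\top\zeta\big]\\&+\int_0^1\big[\mathcal H_h(w)-\mathcal H_h(\hat w_h)-\nabla\mathcal H_h(\hat w_h)^\top\delta\big]\,dt.\end{aligned}$$

The Hessians in these remainders differ from $\nabla^2\varphi[1]$ and $\nabla^2_{ww}\mathcal H[t]$ by $O(\theta)$. Using (26) and Lemma 1, we arrive at

$$\varphi(x_N)-\varphi(\hat x_{h,N})\ge\tfrac12\mathcal Q(\delta)-\Gamma\theta\|\delta\|_2^2\ge\Big(\frac\alpha2-\Gamma\theta\Big)\|\delta\|_2^2\ge\frac\alpha4\|\delta\|_2^2$$

for all small $h$ and a sufficiently small $\varepsilon$ independent of $h$. By (2), the stages determine the grid values. Hence the discrete solution is a strict local minimizer. $\square$

## 6 Example

The following problem shows that the stage error (24) can be of order exactly $\kappa-1$, so that the averaging in Step 2 gives a real gain:

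$$\text{Minimize } x_3(1)\quad\text{subject to}\quad\dot x_1=1,\quad\dot x_2=x_1,\quad\dot x_3=\tfrac12y^2,\quad0=y-u+x_2,\quad x(0)=0.$$

Its solution has $\hat y=0$, $\hat u(t)=\hat x_2(t)=t^2/2$, $\hat\lambda=(0,0,1)$, and $\hat\mu=0$. The linearized dynamics force $y=u$, so the assumptions hold with $\gamma=\frac12$.

The discrete minimizer has $y_i^j=0$. For any scheme covered by Theorem 1, its control is

$$u_i^j=\frac{t_i^2}2+h\sum_ka_{jk}(t_i+c_kh)=\hat u(t_i+c_jh)+h^2\Big(\sum_ka_{jk}c_k-\frac{c_j^2}2\Big).$$

The third order Radau IA scheme has $b=(\frac14,\frac34)$, $c=(0,\frac23)$, $a_{12}=-\frac14$, and $a_{22}=\frac5{12}$. The two stage errors of the control are $-h^2/6$ and $h^2/18$. Both are of second order, and their weighted mean is zero.

## 7 Conclusions

We have reproved the estimates of [10] for $\kappa\in\{2,3\}$ under the original assumptions. Once the stages are viewed as step functions, the estimate (13) carries both invertibility and coercivity from the continuous problem to the discrete one. The conditions of order two and three are used only in Lemma 3. The proof also gives stage errors $O(h^{\kappa-1})$ and quadratic growth of the discrete cost in a neighborhood whose size does not depend on $h$. Higher orders would require a finer analysis of the stage residuals, and they are not treated here, nor are DAEs of higher index.

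## References

1. Albrecht, P.: A new theoretical approach to Runge–Kutta methods. SIAM J. Numer. Anal. **24**(2), 391–406 (1987)
2. Atkinson, K.E.: The Numerical Solution of Integral Equations of the Second Kind. Cambridge University Press, Cambridge (1997)
3. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
4. Dontchev, A.L., Hager, W.W., Poore, A.B., Yang, B.: Optimality, stability, and convergence in nonlinear control. Appl. Math. Optim. **31**, 297–326 (1995)
5. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**(1), 202–226 (2000)
6. Flaig, T.G.: Implicit Runge–Kutta schemes for optimal control problems with evolution equations. Comput. Methods Appl. Math. (2023). https://doi.org/10.1515/cmam-2022-0097. Numbering as in arXiv:1311.0640
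7. Gerdts, M.: Optimal Control of ODEs and DAEs. De Gruyter, Berlin (2012)
8. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**(2), 247–282 (2000)
9. Jackiewicz, Z., Vermiglio, R.: Order conditions for partitioned Runge–Kutta methods. Appl. Math. **45**(4), 301–316 (2000)
10. Martens, B.: Error estimates for Runge–Kutta schemes of optimal control problems with index 1 DAEs. Comput. Optim. Appl. **86**, 1299–1325 (2023)
11. Sanz-Serna, J.M.: Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. SIAM Rev. **58**(1), 3–33 (2016)
12. Schwartz, A., Polak, E.: Consistent approximations for optimal control problems based on Runge–Kutta integration. SIAM J. Control Optim. **34**(4), 1235–1269 (1996)
13. Xie, Z., Gang, T.: Discrete LQR and ILQR methods based on high order Runge–Kutta methods. Preprint, arXiv:2112.15261
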